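# Finding Many Independent Tokens under Delay Constraints: Nearly Tight Approximation Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several tokens are placed in locked boxes, independently, each according to its own known distribution. Unlocking a box has a cost and reveals all the tokens inside. A searcher must find every token within $D$ rounds. In each round it unlocks any set of boxes, chosen in light of what it has seen, and it wants to minimize its expected total cost. This game models paging the participants of a conference call in a cellular network. Earlier approximation results concern one token, or compete only with strategies that fix all their rounds in advance.

We determine the approximability of the adaptive problem up to an additive constant. For any number of independent tokens and any costs, we give a randomized polynomial time algorithm whose ratio is at most $2D$ for every $D$, and $D+1+O(1/D)$ as $D$ grows. For every fixed $D\ge 3$, approximating the optimum within $D-1-\varepsilon$ is NP-hard, even with unit costs. Under the Unique Games Conjecture the hardness factor is $D-\varepsilon$, for every fixed $D\ge2$. For two rounds we match it with a 2-approximation. Relaxing the delay constraint helps. With $2D$ rounds we come within a factor $O(\log D)$ of the best $D$-round strategy, and with no delay constraint a simple randomized rule is a 2-approximation.

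**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Algorithms, Theory

**Keywords:** Conference call search, adaptive strategies, approximation algorithms, hardness of approximation

## 1. INTRODUCTION

We study a game with $N$ boxes and $m$ distinguishable tokens. Token $j$ is put in box $i$ with probability $p_{ji}$, independently of the other tokens. A box may receive several tokens. The searcher knows the probabilities and has $D$ rounds to collect all the tokens. Unlocking box $i$ costs $w_i$, and this one payment checks the box for every token.

Bar-Noy, Cheilaris, Feng, and Levin [2] studied the game for $m=1$, and their last open problem asks about several tokens with non-uniform costs. With one token, a strategy is an ordered partition of the boxes, since an unsuccessful round has only one possible outcome. With many tokens, a strategy is a decision tree that may have exponential size. Our question is: *How close can a polynomial time searcher come to the best $D$-round decision tree?*

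**Example:** Let $D=2$ and $m\ge4$. There is a home box of cost 0, a hub of cost 1, and a private box of cost 1 for each token. A token is at home with probability $2/3$, in its private box with probability $1/m$, and in the hub otherwise. A good strategy unlocks the home and the hub, and then the private boxes of the missing tokens. Its expected cost is 2.

Two natural approaches do much worse. The first runs the optimal one-token strategies in parallel. Each of them begins with the home alone, so $m/3$ private boxes are unlocked in expectation. The second fixes both rounds in advance, and skips round 2 only if no token is missing. If $t$ private boxes are left for round 2, it pays at least $m-t(1-1/m)^t\ge(1-1/e)m$.

**Motivation:** A conference call can start only after all its participants have been located. The boxes are the cells of the network, the costs measure congestion, and $D$ bounds the setup delay. One message in a cell can page all the participants. Likewise, a sensor that has been woken up can report on all the requested data items. The example shows that such a system should share its queries among the targets and should also react to the targets it has found.

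**Prior art and related work:** One token with unit costs can be handled optimally by dynamic programming [13, 22]. For one token with general costs, the paper [2] proves NP-hardness, analyzes the order of non-increasing $p_i/w_i$ for two rounds, and gives an approximation scheme for constant $D$. The paper [1] limits the number of boxes per round.

For several tokens and unit costs, Bar-Noy and Malewicz [3] prove NP-hardness and give an $e/(e-1)$-approximation. Epstein and Levin [9] give an approximation scheme for constant $m$ and $D$. Both guarantees are relative to the best *oblivious* strategy, which is a fixed ordered partition as in the second approach above. The papers [4, 8, 11] consider several users under bandwidth constraints, and [18] considers an adversarial hider. General results on stochastic covering in few rounds [12] either require the contents of different boxes to be independent, or depend on the number of scenarios, which here can be $N^m$. We know of no earlier guarantee against adaptive strategies in our game that is independent of $m$ and $N$, even without a delay constraint.

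**Contributions:** All results are for independent tokens, with $m$ part of the input. Every strategy must find all tokens with certainty, and the benchmark is the optimal adaptive strategy.

Our main algorithm is randomized and runs in time polynomial in the input size, for arbitrary costs and arbitrary $D$. Its ratio is $2D$ for every $D$ (Theorem 5), and $D+1+2048/D$ for $D\ge2048$ (Theorem 6). We have not optimized the constant 2048. The output has a simple form: each token gets one fixed schedule, which is dropped when that token is found.

We also give an approximation preserving reduction from vertex cover in $D$-uniform hypergraphs (Theorem 4). It uses only unit costs. Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio achievable in polynomial time for fixed $D$ lies between
$$D-1\qquad\text{and}\qquad D+1+O(1/D).$$
Under the Unique Games Conjecture the lower end becomes $D$. Thus adaptive search is much harder to approximate than oblivious search. The reduction uses probabilities equal to zero. If these are forbidden, our lower bounds decrease by one.

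Finally, we give ratio 2 when there is no delay constraint (Theorem 2) and when $D=2$ (Theorem 3). If the algorithm may use $r\le D$ more rounds than the benchmark, we obtain ratio $O(D\log(r+2)/(r+1))$ (Theorem 7).

The main tool is a way to add up lower bounds for single tokens although the tokens share costs. It combines the local ratio method [5], in Pitt's randomized form [20], with planning on a simulated input, as in boosted sampling [15]. Other borrowed ideas are credited where they are used.

**Paper organization:** Section 2 defines the model and reduces it to a one-token task. Section 3 treats $D=N$ and $D=2$. Section 4 proves the hardness results. Section 5 solves the one-token task for general $D$. Section 6 lists open problems.

## 2. PRELIMINARIES

The boxes are $[N]=\{1,\dots,N\}$, and $1\le D\le N$. Costs and probabilities are non-negative rationals, and $w(S)=\sum_{i\in S}w_i$. The positions $X_1,\dots,X_m$ of the tokens are independent, with $\Pr[X_j=i]=p_{ji}$. The *support* of token $j$ is $Z_j=\{i:p_{ji}>0\}$.

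A *$D$-round strategy* chooses in each round a set of locked boxes, as a function of the contents of the boxes unlocked earlier. It must find all the tokens by the end of round $D$, for every placement in $Z_1\times\dots\times Z_m$. A token is found only when its box is unlocked. Let $\mathrm{OPT}_D$ be the minimum expected cost of such a strategy. The minimum is attained by a deterministic strategy.

An algorithm has *ratio* $\rho$ if its strategy has expected cost at most $\rho\,\mathrm{OPT}_D$. For a randomized algorithm, the expectation includes its coins, which may have rational biases.

**Schedules:** Consider one token with distribution $p$ and support $Z$. A *$D$-round schedule* is a map $f:Z\to[D]$ that assigns a round to each box. An *arc* is an ordered pair $(k,i)\in Z\times Z$, where loops are allowed. The schedule *pays* the arc $(k,i)$ if $f(i)\le f(k)$, that is, if box $i$ is unlocked when the token is in box $k$. The expected cost of the schedule is
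$$\mathrm{cost}(f)=\sum_{(k,i):\,f(i)\le f(k)}p_kw_i .$$
We call $p_kw_i$ the *capacity* of the arc $(k,i)$.

Schedules $f_1,\dots,f_m$ for the $m$ tokens define a *semi-adaptive* strategy (the term is from [8]). In round $d$, it unlocks every locked box $i$ such that $f_j(i)=d$ for some token $j$ that is still missing. Token $j$ is found by round $f_j(X_j)$.

**Certificates:** We use lower bounds of the following form.

**Definition 1.** *A $D$-certificate for $(p,w)$ is a pair $(c,v)$ such that $0\le c(k,i)\le p_kw_i$ for every arc, and every $D$-round schedule pays arcs of total $c$-weight at least $v$. Its value is $v$ and its size is $|c|=\sum_{k,i}c(k,i)$.*

The first lemma lets us apply certificates to adaptive strategies.

**Lemma 1.** *Fix a deterministic $D$-round strategy, a token $j$, and the positions of all other tokens. There is a schedule $f:Z_j\to[D]$ such that, when $X_j=k$, the strategy unlocks every $i\in Z_j$ with $f(i)\le f(k)$.*

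*Proof.* Let $f(k)$ be the round in which token $j$ is found when $X_j=k$. Suppose that $f(i)\le f(k)$, and compare the runs with $X_j=i$ and $X_j=k$. Neither run sees token $j$ before round $f(i)$. By induction on $d$, the two runs therefore unlock the same set in each round $d\le f(i)$. The set of round $f(i)$ contains $i$. □

A *marking process* is a sequence of random sets of boxes $B_0\subseteq B_1\subseteq\dots\subseteq B_m$. The set $B_0$ is fixed and has cost zero. The set $B_j\setminus B_{j-1}\subseteq Z_j$ is a function of $B_{j-1}$, $X_j$, and fresh random coins. Define
$$c_j(k,i)=p_{jk}\,w_i\,\Pr\big[i\in B_j\setminus B_{j-1}\ \big|\ B_{j-1},\,X_j=k\big].\tag{1}$$
Note that $c_j$ is a function of $B_{j-1}$.

**Lemma 2.** *Every marking process satisfies $\mathbb E\,w(B_m)=\sum_j\mathbb E|c_j|$. If $v_j$ is a function of $B_{j-1}$ such that $(c_j,v_j)$ is always a $D$-certificate, for each $j$, then*
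$$\mathrm{OPT}_D\ge\sum_j\mathbb E\,v_j .$$

*Proof.* The set $B_{j-1}$ depends only on $X_1,\dots,X_{j-1}$ and on earlier coins. So if we condition on $B_{j-1}$ and on all positions other than $X_j$, then $X_j$ still has distribution $p_j$. By (1), the conditional expectation of $w(B_j\setminus B_{j-1})$ is $|c_j|$. This gives the first claim.

Let $O$ be the set that an optimal deterministic strategy unlocks on the placement $X_1,\dots,X_m$. Under the same conditioning, let $f$ be the schedule from Lemma 1. The conditional expectation of $w(O\cap(B_j\setminus B_{j-1}))$ is at least
$$\sum_{(k,i):\,f(i)\le f(k)}c_j(k,i)\ge v_j.$$
The sets $B_j\setminus B_{j-1}$ are disjoint. Taking expectations and summing over $j$ gives $\mathbb E\,w(O)\ge\sum_j\mathbb E\,v_j$. □

**Algorithm SAS:** A *$\rho$-solver* is a deterministic polynomial time procedure that receives a one-token instance $(p,w)$ and returns a schedule $f$ and a $D$-certificate $(c,v)$ with
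$$|c|+\mathrm{cost}(f)\le\rho\,v.\tag{2}$$
Given a $\rho$-solver, Algorithm SAS (Sample And Schedule) starts with $B_0=\emptyset$ and does the following for $j=1,\dots,m$.

1. Obtain $w^j$ from $w$ by setting the costs of the boxes in $B_{j-1}$ to zero.
2. Run the solver on $(p_j,w^j)$ to get $f_j$ and $(c_j,v_j)$.
3. Draw a simulated position $k$ from $p_j$. Form $B_j$ by adding to $B_{j-1}$ each box $i\in Z_j$ with $w^j_i>0$, independently with probability $c_j(k,i)/(p_{jk}w_i)$.

The output is the semi-adaptive strategy defined by $f_1,\dots,f_m$. No box is unlocked during this computation.

**Theorem 1.** *Given a $\rho$-solver whose schedules use $D'$ rounds, SAS computes in polynomial time a $D'$-round strategy of expected cost at most $\rho\,\mathrm{OPT}_D$.*

*Proof.* Fix the coins of SAS, which are independent of the real positions. If a box $i\notin B_m$ is unlocked for token $j$, then $w_i=w_i^j$ and $f_j(i)\le f_j(X_j)$. Hence the expected search cost is at most $w(B_m)+\sum_j\mathrm{cost}(f_j)$, where the cost of $f_j$ is measured with $w^j$.

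The simulated positions have the same joint distribution as the real ones. With respect to them, the sets $B_j$ form a marking process, and (1) gives exactly the solver's $c_j$. By Lemma 2 and (2), the overall expected cost is at most
$$\sum_j\mathbb E\big[\,|c_j|+\mathrm{cost}(f_j)\big]\le\rho\sum_j\mathbb E\,v_j\le\rho\,\mathrm{OPT}_D.\qquad\square$$

## 3. TWO SPECIAL CASES

**$D=N$ rounds:** Here the delay constraint is vacuous, and we unlock one box per round. First unlock the boxes of cost zero. Then treat the tokens in the order $1,\dots,m$. While token $j$ is missing, unlock a random locked box of $Z_j$, choosing $i$ with probability proportional to $p_{ji}/w_i$.

**Theorem 2.** *For $D=N$, this strategy has ratio 2.*

*Proof.* Let $B_0$ be the set of boxes of cost zero, and let $B_j$ be the set of unlocked boxes after token $j$ has been treated. This is a marking process. We have $c_j(k,i)=0$ if $k$ or $i$ lies in $B_{j-1}$. For other distinct $k,i\in Z_j$, when $X_j=k$, box $i$ is added exactly if it is drawn before $k$. Thus
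$$c_j(k,i)=p_{jk}w_i\cdot\frac{p_{ji}/w_i}{p_{ji}/w_i+p_{jk}/w_k}=\frac{p_{jk}\,p_{ji}}{p_{ji}/w_i+p_{jk}/w_k}.$$
So $c_j$ is symmetric. Every schedule pays all loops and at least one of any two opposite arcs. Hence $(c_j,|c_j|/2)$ is an $N$-certificate, and Lemma 2 gives $\mathbb E\,w(B_m)\le2\,\mathrm{OPT}_N$. □

**$D=2$ rounds:** In this case threshold rounding applies, as in two-stage stochastic vertex cover [21].

**Theorem 3.** *For $D=2$, there is a deterministic polynomial time algorithm with ratio 2.*

*Proof.* If round 1 unlocks $S$, then round 2 must unlock the rest of the support of each missing token, and this suffices. The resulting expected cost is $\Phi(\mathbf 1_S)$, where for $y\in[0,1]^N$
$$\Phi(y)=\sum_iw_i\;\mathbb E\Big[\max\big(\{y_i\}\cup\{1-y_{X_j}:i\in Z_j\}\big)\Big].$$
Let $y$ minimize $\Phi$ and take $S=\{i:y_i\ge1/2\}$. This rounding at most doubles each $y_i$ and each $1-y_i$. So $\Phi(\mathbf 1_S)\le2\Phi(y)\le2\,\mathrm{OPT}_2$.

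It remains to minimize $\Phi$. Choosing one term of the maximum for each box and each placement gives an affine function with coefficients of polynomial bit length, and $\Phi$ is the maximum of these functions. Given $y$ and $i$, sort the at most $mN+1$ possible terms by decreasing value. By independence, the probability that a given term is the first one to occur is a product of at most $m$ easily computed factors. We can thus compute one of the affine functions that is tight at $y$. This is a separation oracle for the epigraph of $\Phi$, so the ellipsoid method finds a minimizer in polynomial time [14]. □

## 4. HARDNESS OF APPROXIMATION

A vertex cover of a hypergraph is a set of vertices that meets every edge. We use two known results on the minimum size of a vertex cover of a $D$-uniform hypergraph, for fixed $D$ and $\varepsilon>0$. For $D\ge3$, approximating it within $D-1-\varepsilon$ is NP-hard [7]. For $D\ge2$, assuming the Unique Games Conjecture, approximating it within $D-\varepsilon$ is NP-hard [17].

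**Theorem 4.** *Fix $D\ge2$ and a rational $\delta\in(0,1/2)$. Given a $D$-uniform hypergraph $(V,E)$ with minimum vertex cover size $\tau\ge1$, one can construct in polynomial time an integer $n$ and a search instance with unit costs such that*
$$(1-\delta)^2n\tau\le\mathrm{OPT}_D\le(1+\delta)n\tau.$$

Each token in the construction has $D+1$ possible regions, whose probabilities decrease rapidly. Searching one region per round would be cheap, but the searcher is one round short. We will see that saving this round, for the tokens of one edge, requires unlocking almost all the boxes of one of its vertices.

**The construction:** Put
$$\gamma=\frac\delta2,\qquad\kappa_d=\gamma^D\Big(\frac\gamma4\Big)^d,\qquad\kappa=\kappa_D,\qquad L=\Big\lceil\frac{16D|E|}{\kappa\delta}\Big\rceil,\qquad M=L^2,\qquad n=M^D.$$
There is one *home* box, and each vertex has a *cloud* of $n$ boxes. For each $\ell\in[D]$, fix a partition of every cloud into $n_\ell=M^{D+1-\ell}$ *blocks of level $\ell$*, each with $M^{\ell-1}$ boxes. Let $T=n_1\cdots n_D$ and $q_\ell=n_\ell/(LT)$. Then $q_1\le1/L$ and $q_\ell+\dots+q_D\le2q_\ell$.

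Order the vertices of each edge arbitrarily, as $(u_1,\dots,u_D)$. The edge gets one token for each of the $T$ tuples $(b_1,\dots,b_D)$ in which $b_\ell$ is a block of level $\ell$ in the cloud of $u_\ell$. With probability $q_\ell$ this token lies in a uniformly random box of $b_\ell$, and we then say that it has *level* $\ell$. With the remaining probability it lies at home and has level 0. For fixed $D$ and $\delta$, the instance has polynomial size.

**Lemma 3.** $\mathrm{OPT}_D\le(1+\delta)n\tau$.

*Proof.* In round 1, unlock the home and the clouds of a minimum vertex cover. A missing token has at most $D-1$ blocks outside these clouds. Search them one per round, by increasing level, until the token is found. A token of level $\ell$ causes at most $2M^{\ell-1}$ further unlockings. The expected cost is at most
$$1+n\tau+|E|\sum_{\ell=1}^DTq_\ell\cdot2M^{\ell-1}=1+n\tau+\frac{2D|E|n}{L}\le(1+\delta)n\tau.\qquad\square$$

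Call a vertex *exhausted* if fewer than $\delta n$ boxes of its cloud are locked after round $D$.

**Lemma 4.** *Consider any deterministic adaptive search for $D$ rounds, which need not find all tokens. With probability at least $1-\delta$, either the exhausted vertices form a vertex cover or some token is missing after round $D$.*

*Proof.* Fix an edge $(u_1,\dots,u_D)$ and the positions of the tokens of all other edges. From now on, "token" means a token of this edge. For $0\le d\le D$, call a token *$d$-alive* if its level is at least $d$ and it is not found in the first $d$ rounds.

Let $\mathcal F_d$ specify which tokens are $d$-alive and where all the others are. It determines the first $d$ rounds of the search, and hence also the set unlocked in round $d+1$. Moving the $d$-alive tokens to any other positions of level at least $d$ that are locked after round $d$ does not change $\mathcal F_d$. Therefore, given $\mathcal F_d$, the $d$-alive tokens are independent, and each has its original distribution conditioned on such positions.

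A *$d$-selection* is a tuple $(Y_{d+1},\dots,Y_D)$, where $Y_\ell$ is a set of at least $\gamma n_\ell$ blocks of level $\ell$ in the cloud of $u_\ell$. A token *matches* it if $b_\ell\in Y_\ell$ for all $\ell>d$. There is one $D$-selection, the empty tuple. Put $q_0=1$ and define two events.

- $\mathcal E_d$: every $d$-selection is matched by at least $\kappa_dTq_d$ tokens that are $d$-alive.
- $\mathcal L_d$: at least $\delta n$ boxes of the cloud of $u_d$ are locked after round $d$.

The event $\mathcal E_0$ always holds. We claim that for $1\le d\le D$,
$$\Pr[\mathcal E_{d-1}\wedge\mathcal L_d\wedge\neg\mathcal E_d]\le e^{-\kappa L/8}.\tag{3}$$

Both $\mathcal E_{d-1}$ and $\mathcal L_d$ are determined by $\mathcal F_{d-1}$. Condition on a value of $\mathcal F_{d-1}$ for which they hold. Let $Y_d$ consist of the level $d$ blocks of $u_d$ in which at least a $\gamma$ fraction of the boxes are locked after round $d$. Since $\delta=2\gamma$, we have $|Y_d|\ge\gamma n_d$.

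Fix a $d$-selection. Together with $Y_d$ it forms a $(d-1)$-selection, which is matched by at least $\kappa_{d-1}Tq_{d-1}$ tokens that are $(d-1)$-alive. Each of them, independently, lies in a box of its block $b_d$ that is locked after round $d$ with conditional probability at least $\gamma q_d/(2q_{d-1})$. If it does, it is $d$-alive. The expected number of such tokens is at least
$$\kappa_{d-1}\gamma Tq_d/2=2\kappa_dTq_d=2\kappa_dn_d/L.$$
By the Chernoff bound, their number is below $\kappa_dTq_d$ with probability at most $\exp(-\kappa n_d/(4L))$.

As $L\ge16/\kappa$, the number of $d$-selections is at most
$$2^{n_{d+1}+\dots+n_D}\le\exp(2n_d/L^2)\le\exp(\kappa n_d/(8L)).$$
A union bound, together with $n_d\ge L^2$, proves (3).

If no vertex of the edge is exhausted, then all the events $\mathcal L_d$ hold. If all its tokens are found, then $\mathcal E_D$ fails. By (3), both happen with probability at most $De^{-\kappa L/8}$. Summing over the edges gives at most $D|E|e^{-\kappa L/8}\le 8D|E|/(\kappa L)\le\delta$. □

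*Proof of Theorem 4.* Lemma 3 is the upper bound. An optimal strategy leaves no token missing. By Lemma 4, with probability at least $1-\delta$ it exhausts at least $\tau$ vertices, and each of them costs at least $(1-\delta)n$. □

**Corollary 1.** *Fix $\varepsilon>0$. Even with unit costs, it is NP-hard to approximate $\mathrm{OPT}_D$ within $D-1-\varepsilon$ for every fixed $D\ge3$. Assuming the Unique Games Conjecture, it is NP-hard to approximate it within $D-\varepsilon$ for every fixed $D\ge2$.*

These limits also apply to randomized strategies that run in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, with unit costs every run costs between 1 and $N$, so polynomially many simulations estimate the expected cost of a strategy to any fixed relative accuracy. In particular, Theorem 3 is optimal under the Unique Games Conjecture. A recent preprint [19] announces NP-hardness of the factor $2-\varepsilon$ for vertex cover in graphs. Given that result, the case $D=2$ does not need the conjecture.

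**Corollary 2.** *If all probabilities $p_{ji}$ are required to be positive, then the hardness factors that Corollary 1 gives for $D$ rounds hold for $D+1$ rounds.*

*Proof.* In the construction, mix each $p_j$ with the uniform distribution, giving the latter weight $\delta/(mN)$. This changes the expected cost of any strategy by at most $\delta$. So we may evaluate strategies for the new instance under the old distributions.

The strategy of Lemma 3 becomes feasible if it unlocks everything in round $D+1$ whenever a token is missing. Under the old distributions this never happens. Conversely, every feasible strategy must unlock everything if a token is missing after round $D$. So both outcomes of Lemma 4 cost at least $(1-\delta)n\tau$. The bounds of Theorem 4 thus hold for the new $\mathrm{OPT}_{D+1}$, up to an additive $\delta$. □

## 5. ALGORITHM SAS FOR ANY NUMBER OF ROUNDS

By Theorem 1, it suffices to construct solvers. Throughout this section there is a single token. We write its support as $[n]$, so $p_k>0$ and $w_k\ge0$ for all $k\in[n]$.

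### 5.1 Ratio $2D$

**Theorem 5.** *For every $D$ there is a $2D$-solver with $D$-round schedules. With it, SAS has ratio $2D$.*

*Proof.* A $D$-round schedule cannot increase strictly along a walk with $D$ arcs. So it pays at least one arc of every such walk.

Start with $c=0$ and $v=0$. Call an arc *slack* if $c(k,i)<p_kw_i$. While there is a walk with $D$ slack arcs, repetitions allowed, add $x$ to $v$, and add $x$ to $c$ for each occurrence of an arc in the walk. Take $x$ as large as the capacities permit. Each step saturates an arc, so there are at most $n^2$ steps. Each step multiplies the common denominator by at most $D$, so the numbers have polynomial length. The result is a $D$-certificate with $|c|=Dv$.

Let $f(i)$ be one plus the largest number of arcs in a walk of slack arcs that ends at $i$. Then $f(i)\le D$, and $f(i)>f(k)$ for every slack arc $(k,i)$. So $f$ pays only saturated arcs, and $\mathrm{cost}(f)\le|c|=Dv$. □

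### 5.2 Ratio $D+1+O(1/D)$

**Theorem 6.** *For $D\ge2048$ there is a $(D+1+2048/D)$-solver with $D$-round schedules. With it, SAS has ratio $D+1+2048/D$.*

The proof depends on how much one extra round would help. If it would remove nearly all of the cost, then a path packing gives a certificate of size $Dv$ and a schedule of cost close to $v$ (Lemma 5). Otherwise, we find sequences that are at least two rounds too long, and we use them to build a certificate of size at most $7Dv/8$ (Lemmas 6–8).

Number the boxes so that $w_1/p_1\le\dots\le w_n/p_n$. This is the order followed by Algorithm FRO of [2]. Write $x^+=\max(x,0)$, and define
$$\Delta=\sum_{i\le k}p_kw_i,\qquad\mathrm{cost}^+(f)=\Delta+\sum_{k<i}p_kw_i\,\big(1+f(k)-f(i)\big)^+.$$
Then $\mathrm{cost}(f)\le\mathrm{cost}^+(f)$. Let $A_d$ be the minimum of $\mathrm{cost}^+(f)$ over all $d$-round schedules.

A *path* $Q$ is an increasing sequence of $|Q|$ boxes, and its arcs join consecutive members. A *packing* assigns weights $x_Q\ge0$ to paths so that the total weight on each arc is at most its capacity. The next lemma is the flow duality known for the "agony" of a directed graph [16, 23]. It holds for any numbering of the boxes.

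**Lemma 5.** *For every $d\ge1$, every packing satisfies*
$$\Delta+\sum_Qx_Q(|Q|-d)\le A_d.\tag{4}$$
*In polynomial time one can find a $d$-round schedule with $\mathrm{cost}^+(f)=A_d$, and a packing that attains equality in (4) and uses only paths with $|Q|>d$.*

*Proof.* For any $d$-round schedule, the terms $1+f(k)-f(i)$ along a path $Q$ sum to at least $(|Q|-1)-(d-1)$. Multiplying by $x_Q$ and summing gives (4).

Consider the linear program that minimizes $\sum_{k<i}p_kw_iz_{ki}$ subject to
$$z_{ki}\ge1+f_k-f_i,\qquad z_{ki}\ge0,\qquad1\le f_k\le d.$$
Its matrix is totally unimodular. So an optimal vertex gives the required schedule, and the optimal value is $A_d-\Delta$. By duality, this value is the maximum, over flows $0\le x_{ki}\le p_kw_i$ on the arcs with $k<i$, of
$$\sum_{k<i}x_{ki}+\min_{f\in[1,d]^n}\sum_kf_k(\mathrm{out}_k-\mathrm{in}_k)=\sum_{k<i}x_{ki}-(d-1)\sum_k(\mathrm{out}_k-\mathrm{in}_k)^+.$$
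Here $\mathrm{out}_k$ and $\mathrm{in}_k$ are the amounts of flow leaving and entering $k$.

An optimal flow is acyclic, so it decomposes into at most $n^2$ paths of total weight $\sum_k(\mathrm{out}_k-\mathrm{in}_k)^+$. The objective then equals $\sum_Qx_Q(|Q|-d)$. Discarding the paths with $|Q|\le d$ does not decrease it, so by (4) equality is preserved. □

To exploit a long path, we will also put weight on arcs between its non-consecutive members. The following grouping provides capacity for these arcs. It uses two-sided doubling, in the spirit of the discretizing sequences of interpolation theory [6].

**Lemma 6.** *In polynomial time one can split $[n]$ into consecutive intervals $G_1,\dots,G_q$ and find probability distributions $\mu_1,\dots,\mu_q$ on $[n]$ with the following property. If $P_a=p(G_a\cup\dots\cup G_q)$ and $W_a=w(G_1\cup\dots\cup G_a)$, then for every box $k$,*
$$\sum_aP_a\mu_a(k)\le8p_k,\qquad\sum_aW_a\mu_a(k)\le8w_k.$$

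*Proof.* For $0\le t\le n$, let $F(t)=\sum_{k>t}p_k$ and $C(t)=\sum_{k\le t}w_k$. Put $g_0=0$. For $a=1,2,\dots$, as long as $g_{a-1}<n$, define:

- $P_a=F(g_{a-1})$;
- $t_a$, the smallest index with $F(t_a)\le P_a/2$, and $U_a=C(t_a)$;
- $g_a$, the largest index with $C(g_a)\le2U_a$.

Then $g_{a-1}<t_a\le g_a$. Let $G_a=(g_{a-1},g_a]$, so that $W_a\le2U_a$. Put $t_0=0$ and $t_{q+1}=n$. For every $a\in[q]$,
$$C(t_{a-1})\le U_a/2,\qquad F(t_{a+1})\le P_a/4.$$
The first inequality is trivial for $a=1$. Otherwise it follows from $t_a>g_{a-1}$ and the maximality of $g_{a-1}$. The second is trivial for $a=q$. Otherwise $F(t_{a+1})\le F(g_a)/2\le P_a/4$.

So the interval $I_a=(t_{a-1},t_a]$ has $w(I_a)\ge U_a/2$. Since $F(t_a-1)>P_a/2$, the interval $J_a=[t_a,t_{a+1}]$ has $p(J_a)\ge P_a/4$. Let $\theta=w_{t_a}/p_{t_a}$. By the ratio order, $w_k\le\theta p_k$ on $I_a$ and $w_k\ge\theta p_k$ on $J_a$.

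If $\theta P_a\ge2U_a$, let $\mu_a$ be proportional to $p$ on $J_a$. For $k\in J_a$ we get
$$P_a\mu_a(k)\le4p_k,\qquad W_a\mu_a(k)\le\theta P_a\mu_a(k)\le4w_k.$$
Otherwise $U_a>0$, and we let $\mu_a$ be proportional to $w$ on $I_a$. For $k\in I_a$ we get $\mu_a(k)\le2w_k/U_a$, and hence
$$W_a\mu_a(k)\le4w_k,\qquad P_a\mu_a(k)\le2\theta P_ap_k/U_a\le4p_k.$$
In both cases $\mu_a$ is supported on $(t_{a-1},t_{a+1}]$. Each box lies in at most two of these intervals. □

A sequence of $D+s$ round numbers may have only one descent, even when $s$ is as large as $D$. The next lemma detects all $s$ missing rounds by looking at nearby pairs. Its proof adapts the pivot argument of monotonicity testing [10], with the random pivots of quicksort.

**Lemma 7.** *Let $s\ge1$, $\ell=\min(s,D)$, and $f:[D+s]\to[D]$. Let $\sigma(s)=s$ if $s\le D$, and $\sigma(s)=s/2$ otherwise. Then*
$$\sum_{\substack{k<i\le k+\ell\\ f(i)\le f(k)}}\frac{2}{i-k+1}\ge\sigma(s).$$

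*Proof.* Rank the $D+s$ positions uniformly at random. Select a pair $k<i\le k+\ell$ if the top-ranked position in $[k,i]$ is $k$ or $i$. The sum in the lemma is the expected number of selected pairs with $f(i)\le f(k)$. Delete the lower-ranked end of every such pair, and let $R$ be the number of deleted positions. It suffices to show that $R\ge\sigma(s)$ always.

Any two survivors $k<i\le k+\ell$ satisfy $f(k)<f(i)$. To see this, let $z$ be the top-ranked position in $[k,i]$. If $z\ne k$, then $(k,z)$ is selected and its lower-ranked end $k$ survives, so $f(k)<f(z)$. Likewise $f(z)<f(i)$ if $z\ne i$.

Cut the list of survivors wherever two consecutive ones are more than $\ell$ apart. Each piece has at most $D$ members, and each cut spans at least $\ell$ deleted positions.

Suppose that $s\le D$. If there is no cut, then $D+s-R\le D$. If there is a cut, then $R\ge\ell=s$. Either way $R\ge s$. Now suppose that $s>D$. There are at most $R/D$ cuts, so $D+s-R\le D(1+R/D)$, which gives $R\ge s/2$. □

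Let $h(\ell)=\sum_{t=1}^{\ell}2/(t+1)$. Then $1\le h(\ell)\le2\ln(\ell+1)$, and $h(\ell)/\ell$ is non-increasing.

**Lemma 8.** *For every integer $0\le r\le D$, one can find in polynomial time a $D$-certificate $(c,v)$ with*
$$v\ge\frac{A_{D+r}}{128},\qquad|c|\le\Big(D\,\frac{h(r+1)}{r+1}+4h(D)\Big)v.$$

*Proof.* Merge each group $G_a$ of Lemma 6 into one box with probability $p(G_a)$ and cost $w(G_a)$. A schedule of the groups defines a schedule of the boxes with the same $\mathrm{cost}^+$. So merging does not decrease $A_{D+r}$. The merged instance has $\Delta=\sum_ap(G_a)W_a\le\sum_aP_aW_a$.

Apply Lemma 5 to the merged instance with $d=D+r$. We obtain a packing of paths of groups in which $s_Q:=|Q|-D\ge r+1$ for every path, and
$$A_{D+r}\le\sum_aP_aW_a+\sum_Qx_Qs_Q.\tag{5}$$

Define weights $e(a,b)$ for $a\le b$ as follows. Put $e(a,a)=P_aW_a$, and start the other weights at zero. For each path $Q$, and each two groups $a<b$ that are $t\le\min(s_Q,D)$ steps apart on $Q$, add $2x_Q/(t+1)$ to $e(a,b)$. Let
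$$c(k,i)=\frac1{64}\sum_{a\le b}e(a,b)\mu_a(k)\mu_b(i),\qquad v=\frac1{64}\Big(\frac12\sum_aP_aW_a+\sum_Qx_Q\,\sigma(s_Q)\Big).$$
By (5), $v\ge A_{D+r}/128$. We verify the capacities, the value, and the size.

*Capacities.* A path $Q$ adds at most $x_Q$ to $e(a,b)$, and it does so only if it uses an arc $(a,b')$ with $a<b'\le b$. Since the paths form a packing,
$$e(a,b)\le\sum_{b'\le b}p(G_a)w(G_{b'})\le P_aW_b\qquad(a<b).$$
The bound $e(a,b)\le P_aW_b$ also holds for $a=b$. Lemma 6 now gives $c(k,i)\le p_kw_i$.

*Value.* Let $f$ be a $D$-round schedule of the original boxes. It pays $c$-weight
$$\frac1{64}\sum_{a\le b}e(a,b)\Pr[f(i)\le f(k)],$$
where $k\sim\mu_a$ and $i\sim\mu_b$ are independent. For $a=b$, the probability is at least $1/2$ by symmetry. For the terms with $a<b$, draw independent representatives $k_a\sim\mu_a$, one for each group. For every outcome, apply Lemma 7 to the values $f(k_a)$ along each path $Q$. Taking expectations gives
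$$\sum_{a<b}e(a,b)\Pr[f(k_b)\le f(k_a)]\ge\sum_Qx_Q\,\sigma(s_Q).$$
So $f$ pays at least $v$.

*Size.* We compare the contributions to $64|c|=\sum_{a\le b}e(a,b)$ and to $64v$. For the terms $e(a,a)$, their ratio is $2\le4h(D)$. A path with $s=s_Q$ contributes at most $x_Q(D+s)h(\min(s,D))$ to the first sum and $x_Q\sigma(s)$ to the second. If $s\le D$, the ratio is at most
$$D\,\frac{h(s)}s+h(s)\le D\,\frac{h(r+1)}{r+1}+h(D).$$
If $s>D$, it is at most $2s\,h(D)/(s/2)=4h(D)$. □

*Proof of Theorem 6.* Let $\eta=1024/D\le1/2$. Use Lemma 5 to compute $A_D$, $A_{D+1}$, and a $D$-round schedule $f$ with $\mathrm{cost}(f)\le A_D$. The solver returns $f$ and one of two certificates.

*Case 1: $A_{D+1}\le\eta A_D$.* Take the packing of Lemma 5 for $d=D$, and let $v=\sum_Qx_Q$. Every path has at least $D$ arcs. Let $c$ put weight $x_Q$ on each of the first $D$ arcs of each path $Q$. Every $D$-round schedule pays one of these arcs on each path, so $(c,v)$ is a $D$-certificate of size $Dv$.

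Applying (4) to this packing with $d=D+1$ gives $A_D-v\le A_{D+1}$. Thus $A_D\le v/(1-\eta)\le(1+2\eta)v$, and
$$|c|+\mathrm{cost}(f)\le(D+1+2048/D)\,v.$$

*Case 2: $A_{D+1}>\eta A_D$.* Take the certificate of Lemma 8 with $r=1$. We have $h(2)/2=5/6$, and $4h(D)\le8\ln(D+1)\le D/24$ for $D\ge2048$. So $|c|\le7Dv/8$. Moreover,
$$\mathrm{cost}(f)\le A_D<A_{D+1}/\eta\le128v/\eta=Dv/8.$$
Hence $|c|+\mathrm{cost}(f)\le Dv$. □

### 5.3 Extra rounds

The same certificates show that the linear dependence on $D$ disappears once the algorithm gets proportionally more time than the benchmark.

**Theorem 7.** *For every integer $0\le r\le D$, a randomized polynomial time algorithm computes a semi-adaptive $(D+r)$-round strategy whose expected cost is at most*
$$\Big(\frac{2D\ln(r+2)}{r+1}+8\ln(D+1)+128\Big)\mathrm{OPT}_D.$$
*The factor is $O(D\log(r+2)/(r+1))$. For $r=D\ge2$ it is $O(\log D)$.*

*Proof.* Let the solver return the $D$-certificate of Lemma 8 and the $(D+r)$-round schedule of Lemma 5. The schedule costs at most $A_{D+r}\le128v$. So (2) holds with the stated factor, and Theorem 1 applies. The asymptotic form follows because $\ln(x+1)/x$ is decreasing. □

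## 6. OPEN PROBLEMS

We conjecture that ratio $D$ can be achieved for every $D$, as it can for $D=2$. For large $D$, the remaining additive 1 comes from paying separately for the marked boxes and for the schedules in Theorem 1. For small $D\ge3$, the bound $2D$ leaves a wider relative gap. We also do not know how to derandomize SAS.

We have no lower bound that matches Theorem 7. In particular, it is open whether $2D$ rounds suffice for a constant factor against the best $D$-round strategy. It is also open whether the ratio 2 of Theorem 2 can be improved.

Lemma 2 uses the independence of the tokens, and Lemma 1 uses the requirement that all of them be found. Correlated tokens, and searches that may stop after finding any $k$ of the $m$ tokens, are not covered by our analysis.
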